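\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\JP}{J_{\mathrm P}}
\newcommand{\JL}{J_{\mathrm L}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quickest Detection Of Changes In Periodic Data, Uniformly In The Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax delay for detecting a change in an independent and periodically identically distributed (i.p.i.d.) process is characterized for every period and every false alarm constraint. A recursive weighted CUSUM algorithm is shown to be within $4.5\ell$ samples of the optimum under both Lorden's and Pollak's criteria, where $\ell$ samples suffice to collect one unit of Bhattacharyya distance. No moment condition is needed. Under moment conditions, explicit delay formulas are obtained that hold uniformly in the period. They show that for long periods the Periodic-CUSUM algorithm can lose an arbitrarily large factor, even when the change is a sinusoid in Gaussian noise.
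\end{abstract}

\section{Introduction}

Quickest change detection is the problem of raising an alarm soon after the law of an observed sequence changes, while keeping false alarms rare. In traffic, social network and neural data, the normal behavior is itself periodic. Banerjee, Gurram and Whipps \cite{BGW18} introduced i.p.i.d. processes to model such data. Their main result is that a CUSUM algorithm with a constant threshold, the Periodic-CUSUM, is first-order minimax. As the mean time to false alarm $\beta$ grows, its delay and the optimal delay are both $(1+o(1))\log\beta/I$, where $I$ is the Kullback--Leibler divergence averaged over one period.

This limit keeps the period $T$ fixed, so it describes a detector that sees many cycles after the change. In applications the opposite is common. The New York City data analyzed in \cite{BGW19} have $6598$ samples per day, and an event should be reported within a small part of a day. The delay then depends on the phase at which the change occurs, and the designer must decide how to divide the false alarms among the phases.

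Earlier work falls into two groups. For i.i.d. data the theory is very precise. CUSUM is exactly optimal for Lorden's criterion \cite{Lor71,Mou86}, and variants of the Shiryaev--Roberts rule are within $o(1)$ of the optimum for Pollak's criterion \cite{Pol85,TPP12}. Tajer \cite{Taj26} recently characterized the exact Pollak value through an infinite-dimensional linear program. For non-i.i.d. data, the results on these two criteria that we know of are limits for a fixed model. This includes the general theory of Lai \cite{Lai98}, the higher-order theory for hidden Markov models \cite{Fuh04}, and later work on periodic data \cite{BGW19,OBTJ23}. It also includes the first-order theory of Liang, Tartakovsky and Veeravalli \cite{LTV21} for nonstationary data, in which the delay is expressed through the least informative change time. Time-dependent thresholds are known to be optimal for Bayesian and finite-horizon criteria \cite{BGWBayes,HTXY22}, and periodic thresholds were conjectured to be minimax in \cite{BGW19}.

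In this paper we replace the limit theorem of \cite{BGW18} by a lower and an upper bound that hold for all $T$ and $\beta$. They differ by $4.5\ell$ samples, and the order of this gap cannot be reduced. We then evaluate the bounds. When the divergences at the individual phases are bounded above and below, the minimax delay is, to first order and uniformly in $T\le\beta/2$, the solution $n$ of
\[
\frac1T\sum_{k=1}^T e^{-K_k(n)}=\frac1\beta ,
\]
where $K_k(n)$ is the information in the $n$ samples that start at phase $k$. For long periods, neither the average information nor the least informative phase alone determines the answer.

\section{Model for Periodic Data With an Arbitrary Period}

Let $\{f_n\}$ and $\{g_n\}$ be sequences of densities with period $T$. As in \cite{BGW18}, the observations $X_1,X_2,\dots$ are independent, with $X_n\sim f_n$ for $n<\nu$ and $X_n\sim g_n$ for $n\ge\nu$. We write $\Prob_\nu$ and $\E_\nu$ for this law and its expectation, with $\nu=\infty$ when there is no change. We assume only that $g_i\ll f_i$ for all $i$ and that the two laws differ for some $i$. Put
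\[
Z_i=\log\frac{g_i(X_i)}{f_i(X_i)},\qquad S_{k,n}=\sum_{i=k}^nZ_i,\qquad \rho_i=\int\sqrt{f_ig_i},
\]
with $S_{k,k-1}=0$.

\begin{definition}
A positive integer $\ell$ is a \emph{separation length} if
\begin{equation}\label{eq:ell}
\rho_k\rho_{k+1}\cdots\rho_{k+\ell-1}\le e^{-1}\quad\text{for all }k\ge1 .
\end{equation}
\end{definition}

A separation length always exists, and we fix one. If $\rho_i\le\rho<1$ for all $i$, then $\ell=\lceil1/\log(1/\rho)\rceil$ works for every $T$. For Gaussian mean shifts, \eqref{eq:ell} says that any $\ell$ consecutive samples have total Kullback--Leibler divergence at least $4$.

\section{A Nonasymptotic Detection Theory for General i.p.i.d. Processes}\label{sec:general}

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and an independent randomization. For a stopping time $\tau\ge1$ with $\Prob_\infty(\tau\ge k)>0$, let $J_k(\tau)=\E_k[\tau-k+1\mid\tau\ge k]$. The delays of Pollak and Lorden are
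\[
\JP(\tau)=\sup_kJ_k(\tau),\qquad
\JL(\tau)=\sup_k\,\esssup\E_k[(\tau-k+1)^+\mid\mathcal F_{k-1}],
\]
where the first supremum is over the $k$ for which $J_k(\tau)$ is defined. Always $\JP\le\JL$. Unlike \cite{BGW18}, we count the sample at the change point. Let $\mathcal P(\beta)\le\mathcal L(\beta)$ be the infima of $\JP$ and $\JL$ subject to $\E_\infty\tau\ge\beta$, where $\beta\ge1$.

We give each candidate change point $k$ its own threshold $b_k\in(-\infty,\infty]$. The \emph{weighted CUSUM} algorithm is
\[
V_n=\max_{1\le k\le n}(S_{k,n}-b_k),\qquad \tau(b)=\inf\{n\ge1:V_n\ge0\}.
\]
This is Lorden's construction from repeated one-sided tests \cite{Lor71}, with unequal levels. All proofs are collected in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:rec}
With $V_0=-\infty$, we have $V_n=\max\{V_{n-1},-b_n\}+Z_n$. Moreover,
\[
\Prob_\infty(\tau(b)>n)\ge\prod_{k\le n}(1-e^{-b_k})^+\ge1-\sum_{k\le n}e^{-b_k}.
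\]
\end{lemma}

We choose the thresholds so that all the one-sided tests take about the same time. Weights have been used in a similar way to equalize performance over alternatives in sequential testing \cite{FT12}. For $x\ge0$, let
\[
\sigma_k(x)=\inf\{n\ge1:S_{k,k+n-1}\ge x\},\qquad m_k(x)=\E_k\sigma_k(x).
\]

\begin{lemma}\label{lem:pass}
Let $x,y\ge0$.
\begin{enumerate}
\item[(a)] $m_k(x)\le\sum_{n\ge0}\Prob_k(S_{k,k+n-1}\le x)\le\ell(2+x/2)$.
\item[(b)] If $J_k(\tau)<\infty$, then
$m_k(x)\le J_k(\tau)+2\ell+\frac\ell2\,\E_k[(x-S_{k,\tau})^+\mid\tau\ge k]$.
\item[(c)] $m_k(x+y)\le m_k(x)+\ell(2+y/2)$.
\end{enumerate}
\end{lemma}

By monotone convergence, $m_k$ is nondecreasing, left-continuous and unbounded. For $d\ge2\ell$ we may therefore define
\[
h_k(d)=\max\{x\ge0:m_k(x)\le d\}.
\]
Lemma~\ref{lem:pass}(a) gives $h_k(d)\ge2d/\ell-4$. With $k_i=(i-1)\ell+1$, set
\begin{equation}\label{eq:Gamma}
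\Gamma(d)=1+\ell\sum_{n\ge1}\prod_{i=1}^n\bigl(1-e^{-h_{k_i}(d)}\bigr),\qquad
d_\beta=\min\{d\in\mathbb N:d\ge2\ell,\ \Gamma(d)\ge\beta\}.
\end{equation}
The number $d_\beta$ is determined by the $T$ mean passage times $m_1,\dots,m_T$. It takes the place of $\log\beta/I$ in the following lower bound.

\begin{theorem}\label{thm:LB}
For every $T$, every $\beta\ge1$ and every stopping time $\tau$ with $\E_\infty\tau\ge\beta$,
\[
\JL(\tau)\ge\JP(\tau)>d_\beta-3.5\ell-1 .
\]
\end{theorem}

The usual argument \cite{Lai98} charges a false alarm to every change point in a window as long as the delay. Even for i.i.d. data, this loses a term of order $\log\log\beta$. We instead divide each false alarm among the change points in proportion to their likelihoods.

Let $\tau^*$ be the weighted CUSUM with $b_k=h_k(d_\beta)$ for $k\in\{k_1,k_2,\dots\}$ and $b_k=\infty$ otherwise. Besides the densities, it stores $T$ thresholds, one statistic, and the time modulo $T$ and $\ell$.

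\begin{theorem}\label{thm:UB}
For every $T$ and every $\beta\ge1$, we have $\E_\infty\tau^*\ge\beta$ and $\JL(\tau^*)\le d_\beta+\ell-1$. Consequently,
\begin{equation}\label{eq:main}
\mathcal P(\beta)\le\mathcal L(\beta)\le\JL(\tau^*)<\mathcal P(\beta)+4.5\ell .
\end{equation}
\end{theorem}

The proofs of these two theorems do not use periodicity. They apply to any independent observations satisfying \eqref{eq:ell}. We have not optimized the constant $4.5$, but it cannot be lowered below $1/2$.

\begin{proposition}\label{prop:sharp}
For each $c<1/2$ there is a model, with a separation length $\ell$, such that $\mathcal L(\beta)>\mathcal P(\beta)+c\ell$ for arbitrarily large $\beta$.
\end{proposition}

The Periodic-CUSUM of \cite{BGW18} is $\tau_c=\inf\{n:W_n>A\}$, where $W_n=\max_{k\le n}S_{k,n}$. It is shown there that $A=\log\beta$ gives $\E_\infty\tau_c\ge\beta$.

\begin{proposition}\label{prop:cusum}
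For $A\ge0$,
\[
\max_km_k(A)-3\ell\le\JP(\tau_c)\le\JL(\tau_c)\le\max_km_k(A+1).
\]
If $A=\log\beta$, then $\JL(\tau_c)\le\mathcal P(\beta)+T+\ell(10+\log\ell)$.
\end{proposition}

Thus, for a fixed model, the excess delay $o(\log\beta)$ in \cite{BGW18} is in fact bounded, with no further assumption. Section~\ref{sec:param} shows that it is not bounded uniformly in $T$.

\section{Delay Formulas When the Period Is Long}\label{sec:KL}

We now express the delay through Kullback--Leibler divergences. Let $D_i=D(g_i\,\|\,f_i)$, and define
\[
K_k(n)=\sum_{i=k}^{k+n-1}D_i,\qquad
F_\alpha(n)=\frac1T\sum_{k=1}^Te^{-\alpha K_k(n)},\qquad
n(\alpha,y)=\min\{n\ge1:yF_\alpha(n)\le n\}.
\]
The next result does not involve $\ell$. It therefore remains informative when $f_i=g_i$ on stretches as long as the delay.

\begin{theorem}\label{thm:KL}
Suppose that $\Var_{g_i}(Z_i)\le vD_i<\infty$ for all $i$, where $v>0$, and that $T\le\beta/2$. For $0<\epsilon\le1/2$ and $C=(8/\epsilon)\exp(v/(2\epsilon^2))$,
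\[
(1-\epsilon)\,n(1+\epsilon,\beta/C)\le\mathcal P(\beta)\le\mathcal L(\beta)\le(1+4\epsilon)\,n(1-\epsilon,C\beta).
\]
\end{theorem}

From now on $J^*$ stands for either $\mathcal P(\beta)$ or $\mathcal L(\beta)$, and
\[
n_\beta=\min\{n\ge1:F_1(n)\le1/\beta\}.
\]

\begin{corollary}\label{cor:KL}
Fix $v>0$ and $0<\delta\le\Delta$. As $\beta\to\infty$, we have $J^*=(1+o(1))\,n_\beta$, uniformly over all $T\le\beta/2$ and all models with $\delta\le D_i\le\Delta$ and $\Var_{g_i}(Z_i)\le vD_i$.
\end{corollary}

The corollary covers three regimes. If $T=o(\log\beta)$, then $K_k(n)=nI+O(T)$, and we recover $\log\beta/I$. If only $\log T=o(\log\beta)$, the largest term of $F_1$ dominates, and the delay is the time needed to collect information $\log\beta$ from the worst starting phase. If $T$ is a power of $\beta$, the frequency of the bad phases also enters the leading term.

\section{Detection in Parametric Models With a Long Period}\label{sec:param}

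In the parametric models of \cite{BGW18}, the parameters of $f_i$ and $g_i$ are fixed functions evaluated at $i/T$. Then $D_i=D(i/T)$ for a fixed function $D$ of period one, and $T$ is the sampling rate. Let $J^c$ be the infimum of the delay of the Periodic-CUSUM, under either criterion, over all thresholds with $\E_\infty\tau_c\ge\beta$.

\begin{theorem}\label{thm:smooth}
Let $D_i=D(i/T)$, where $D$ is positive, Lipschitz and of period one, and let $\E_{g_i}|Z_i|^3\le M$ for all $i$. The following hold as $\beta\to\infty$, with constants that depend only on $D$ and $M$.
\begin{enumerate}
\item[(a)] For $1\le T\le\beta/2$,
\[
J^*=n_\beta+O\bigl(\min\{T,\ 1+T^{-1}\log\beta\}\bigr).
\]
\item[(b)] Suppose also that $D$ is $C^2$ and attains its minimum $D_*$ at one point per period, at which $D''>0$. For $(\log\beta)^{3/2}\le T\le\beta/2$,
\[
J^*=\frac{\log\beta-\frac12\log\log\beta}{D_*}+O(1),\qquad J^c=\frac{\log\beta}{D_*}+O(1).
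\]
\end{enumerate}
\end{theorem}

The error in (a) is always $O(\sqrt{\log\beta})$, and it is $O(1)$ once $T\ge\log\beta$. By (b), a constant threshold is not second-order optimal for long periods. It can also fail at first order.

\begin{theorem}\label{thm:gauss}
Let $f_i=\mathcal N(0,1)$, $g_i=\mathcal N(\mu_i,1)$ and $T=\lceil\beta^\kappa\rceil$, where $0<\kappa<1$. Let $\beta\to\infty$.
\begin{enumerate}
\item[(a)] If $D_i=\delta>0$ on the first $\lceil\log^2\beta\rceil$ phases and $D_i=\Delta>\delta$ on the others, then
\[
J^*\sim\max\Bigl\{\frac1\Delta,\frac{1-\kappa}\delta\Bigr\}\log\beta,\qquad J^c\ge(1-o(1))\frac{\log\beta}\delta .
\]
\item[(b)] If $\mu_i=\sin(2\pi i/T)$ and $\lambda=(6T^2\log\beta/\pi^2)^{1/3}$, then
\[
J^*\sim(1-\kappa)^{1/3}\lambda,\qquad J^c\ge(1-o(1))\lambda .
\]
\end{enumerate}
\end{theorem}

In both cases the parameters can be chosen to make $J^c/J^*$ arbitrarily large. In (b), $I=1/4$, so $\log\beta/I$ does not even give the order of the delay.

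\section{Conclusions and Future Work}

We determined the minimax delay for i.p.i.d. processes to within $4.5\ell$ samples, for every period and both criteria, and attained it with a scalar recursion. For long periods, a good algorithm must spend most of its false alarms on the phases where the change is hardest to see. We have not addressed exact optimality, and we do not know whether the error in Theorem~\ref{thm:smooth}(a) is sharp for periods shorter than $\log\beta$. It would also be useful to have a uniform theory for an unknown post-change law.

\section{Proofs}\label{sec:proofs}

We use two classical facts. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$. Harris's inequality \cite{Har60,EPW67} says that two nondecreasing functions of independent real random variables are nonnegatively correlated. We also use
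\begin{equation}\label{eq:mom}
\E_{f_i}e^{Z_i}=1,\qquad \E_{g_i}e^{-Z_i}\le1,\qquad \E_{f_i}e^{Z_i/2}=\E_{g_i}e^{-Z_i/2}=\rho_i .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Separating the term $k=n$ in $V_n$ gives the recursion. The event $\{\tau(b)>n\}$ is the intersection over $k\le n$ of the events $\{\max_{k\le t\le n}S_{k,t}<b_k\}$. By Ville's inequality, the $k$th event has $\Prob_\infty$-probability at least $(1-e^{-b_k})^+$. Each event is decreasing in $e^{Z_1},\dots,e^{Z_n}$, so Harris's inequality gives the product bound. (Association has been used to bound run lengths before; see \cite{HT04}.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
(a) The event $\{\sigma_k(x)>n\}$ implies $S_{k,k+n-1}\le x$. By \eqref{eq:ell}, \eqref{eq:mom} and Markov's inequality, the latter event has probability at most $e^{x/2-\lfloor n/\ell\rfloor}$. The sum over $n$ is therefore at most
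\[
\ell\sum_{j\ge0}\min\{1,e^{x/2-j}\}\le\ell\Bigl(1+\int_0^\infty\min\{1,e^{x/2-t}\}\,dt\Bigr)=\ell(2+x/2).
\]
(b) On $\{\tau=t\}$ with $t\ge k$,
\[
\sigma_k(x)\le t-k+1+\sigma_{t+1}\bigl((x-S_{k,t})^+\bigr).
\]
Apply (a) conditionally on $\mathcal F_t$ and sum over $t$. The claim follows because $\sigma_k(x)$ is independent of $\{\tau\ge k\}$.

(c) Apply (b) at level $x+y$ with $\tau=k-1+\sigma_k(x)$.
\end{proof}

The next lemma is the main step. It says that a rule which, on average, stops short of given levels cannot have a longer run length than independent tests at those levels would. The use of square roots of likelihood ratios to localize a parameter is standard in estimation theory \cite{IH81}.

\begin{lemma}\label{lem:key}
Let $\JP(\tau)\le d_0<\infty$. Let $x_1,x_2,\dots$ be real numbers such that $a_i=e^{-x_i}\le a$, where $a\le1/10$ and $ad_0/\ell\le2/5$. Suppose that
\begin{equation}\label{eq:short}
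\E_{k_i}[(x_i-S_{k_i,\tau})^+\mid\tau\ge k_i]\ge3
\end{equation}
whenever $\Prob_\infty(\tau\ge k_i)>0$. Then $\E_\infty\tau\le\ell\sum_{n\ge1}\prod_{i\le n}(1-a_i)$.
\end{lemma}

\begin{proof}
Let $N=\lceil\tau/\ell\rceil$, so that $\{N\ge i\}=\{\tau\ge k_i\}$. Put
\[
q_i=\Prob_\infty(N\ge i)=\Prob_{k_i}(N\ge i),\qquad p_i=q_i-q_{i+1}.
\]

\emph{Step 1: dividing an alarm among change points.} On $\{i\le N<\infty\}$ let $\Lambda_i=\exp S_{k_i,\tau}$. If also $\Lambda_i>0$, let
\[
w_i=\frac{\Lambda_i}{\sum_{j\le N}\Lambda_j},\qquad u_i=\frac{w_i}{1+a(N-i)} .
\]
In all other cases let $w_i=u_i=0$. Then $\sum_iw_i\le1$.

Fix $i$ with $q_i>0$. On $\{N\ge i\}$ we have $N<\infty$ and $\Lambda_i>0$, almost surely under $\Prob_{k_i}$. There,
\[
x_i-S_{k_i,\tau}=\log\frac{u_i}{a_i\Lambda_i}+2\log w_i^{-1/2}+\log(1+a(N-i)).
\]
Since $\log y\le y/e$ and $\log(1+y)\le y$,
\begin{equation}\label{eq:three}
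(x_i-S_{k_i,\tau})^+\le\frac{u_i}{ea_i\Lambda_i}+\frac2e\,w_i^{-1/2}+a(N-i).
\end{equation}
We integrate the three terms over $\{N\ge i\}$ under $\Prob_{k_i}$. By a change of measure, the first gives $\E_\infty u_i/(ea_i)$. The third gives at most $0.4q_i$, because $N-i\le(\tau-k_i)/\ell$. For the second,
\[
w_i^{-1/2}\le\sum_{j\le N}(\Lambda_j/\Lambda_i)^{1/2}
\le1+\sum_{j<i}e^{S_{k_j,k_i-1}/2}+\sum_{j>i}e^{-S_{k_i,k_j-1}/2}.
\]
A term with $j>i$ is independent of $\{N\ge i\}$. For a term with $j<i$, we enlarge $\{N\ge i\}$ to $\{N\ge j\}$, of which that term is independent. By \eqref{eq:ell} and \eqref{eq:mom},
\begin{align*}
\E_{k_i}[w_i^{-1/2};N\ge i]
&\le q_i+\sum_{j<i}q_je^{-(i-j)}+q_i\sum_{j>i}e^{-(j-i)}\\
&\le\frac{e+1}{e-1}\,q_i+\frac e{e-1}\sum_{t<i}p_te^{-(i-t)},
\end{align*}
where the last step uses $q_j=q_i+\sum_{j\le t<i}p_t$. After multiplication by $2/e$, the two coefficients are less than $1.6$ and $1.2$. By \eqref{eq:short}, the left side of \eqref{eq:three} integrates to at least $3q_i$. Subtracting $2q_i$ and multiplying by $a_i\le0.1$ gives
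\begin{equation}\label{eq:local}
a_iq_i\le e^{-1}\E_\infty u_i+0.12\sum_{t<i}p_te^{-(i-t)} .
\end{equation}
This also holds when $q_i=0$.

\emph{Step 2: summing over change points.} Let $B=1+\sum_{n\ge1}\prod_{i\le n}(1-a_i)$. Fix $n$. Define $r_i=1/a$ for $n<i\le\infty$, and $r_i=1+(1-a_i)r_{i+1}$ for $i\le n$. Backward induction gives, for all $i$,
\begin{equation}\label{eq:r}
r_i\ge1/a,\qquad 0.9\,r_{i+1}\le r_i\le1+r_{i+1}.
\end{equation}
Also $r_1\le B$, since $B$ is produced by the same recursion from a terminal value that is at least $1/a$. Put
\[
Y=\E_\infty r_{N+1}=\sum_{i\le n}p_ir_{i+1}+q_{n+1}r_{n+1},\qquad U=\sum_{i\le n}a_iq_ir_{i+1}.
\]
Then $10\le Y<\infty$.

For $i\le N<\infty$, \eqref{eq:r} gives $r_{i+1}\le r_{N+1}+N-i\le r_{N+1}(1+a(N-i))$. Hence $\sum_iu_ir_{i+1}\le r_{N+1}$. For $t<i$, \eqref{eq:r} gives $r_{i+1}\le0.9^{-(i-t)}r_{t+1}$. Multiplying \eqref{eq:local} by $r_{i+1}$ and summing, we get
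\[
U\le e^{-1}Y+0.12\,Y\sum_{s\ge1}(0.9e)^{-s}\le Y/2 .
\]
Finally, $q_ir_i-q_{i+1}r_{i+1}=q_i+p_ir_{i+1}-a_iq_ir_{i+1}$ for $i\le n$. Since $q_1=1$, summation gives
\[
\sum_{i\le n}q_i=r_1+U-Y\le B-5 .
\]
Letting $n\to\infty$ yields $\E_\infty\tau\le\ell\,\E_\infty N\le\ell(B-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
We may assume $d_0=\JP(\tau)<\infty$. Let $d=\lceil d_0+3.5\ell\rceil$ and $x_i=h_{k_i}(d)$. For $x>x_i$ we have $m_{k_i}(x)>d$. Applying Lemma~\ref{lem:pass}(b) and letting $x\downarrow x_i$ gives \eqref{eq:short}. Also $x_i\ge2d/\ell-4\ge3+2d_0/\ell$. Thus Lemma~\ref{lem:key} applies with $a=\exp(-3-2d_0/\ell)$, and $\beta\le\E_\infty\tau\le\Gamma(d)$. Therefore $d_\beta\le d<d_0+3.5\ell+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
By Lemma~\ref{lem:rec},
\[
\E_\infty\tau^*\ge1+\ell\sum_{n\ge1}\Prob_\infty(\tau^*>n\ell)\ge\Gamma(d_\beta)\ge\beta .
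\]
Given $\nu$, let $k$ be the first $k_i\ge\nu$. Then $(\tau^*-\nu+1)^+\le\ell-1+\sigma_k(h_k(d_\beta))$. Under $\Prob_\nu$, this passage time is independent of $\mathcal F_{\nu-1}$ and has mean at most $d_\beta$. This proves the delay bound, and Theorem~\ref{thm:LB} then gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $T=1$, let $f$ be Bernoulli$(p)$, and let $g$ be the point mass at $1$. We can take $\ell=\lceil2/\log(1/p)\rceil$.

Suppose $\JL(\tau)\le d$. Let $G_1$ be the sure event, and let $G_k=\{\tau\ge k,\ X_{k-1}=0\}$ for $k\ge2$. The events $G_k\cap\{\tau<\infty,\ X_k=\dots=X_\tau=1\}$ are disjoint. The $k$th has $\Prob_\infty$-probability $\E_k[p^{\tau-k+1};G_k]$, which is at least $p^d\Prob_\infty(G_k)$ by Jensen's inequality. Moreover,
\[
\sum_k\Prob_\infty(G_k)\ge\E_\infty\#\{t\le\tau:X_t=0\}=(1-p)\E_\infty\tau .
\]
Hence $\mathcal L(\beta)\ge\log((1-p)\beta)/\log(1/p)$.

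Next, generate auxiliary Bernoulli$(p)$ variables $X_0,X_{-1},\dots$, a random start in the spirit of \cite{Pol85}. Let $R_t$ be the length of the run of ones ending at $t$. Let $\tau=\inf\{t\ge1:R_t\ge n\}$, and put $\beta_n=\E_\infty\tau$. Unless $R_0\ge n$, the alarm is raised on a zero followed by exactly $n$ ones. So
\[
1\le p^n+(1-p)p^n\sum_{t\ge1}\Prob_\infty(\tau\ge t-n)=p^n+(1-p)p^n(n+\beta_n),
\]
and $\mathcal L(\beta_n)\ge n-o(1)$ as $n\to\infty$. For $0\le j<n$,
\[
\Prob_\infty(\tau\ge k,\ R_{k-1}=j)\ge\Prob_\infty(\tau\ge k-1-j)(1-p)p^j\ge\Prob_\infty(\tau\ge k)(1-p)p^j .
\]
Under $\Prob_k$, the delay on $\{\tau\ge k\}$ equals $n-\min\{R_{k-1},n-1\}$. Hence $\mathcal P(\beta_n)\le n-p/(1-p)+o(1)$. The claim follows because $p/((1-p)\ell)\to1/2$ as $p\uparrow1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cusum}]
The upper bound follows from $\tau_c\le k-1+\sigma_k(A+1)$.

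For the lower bound, note that $\Prob_\infty(\tau_c\ge k)>0$, since $\Prob_\infty(Z_i\le0)>0$ for all $i$. Let $W_0=0$ and $\xi=\sup_{j\ge k-1}(-S_{k,j})\ge0$. For $t\ge k$ we have $W_t\le S_{k,t}+W_{k-1}^++\xi$. Thus $(A-S_{k,\tau_c})^+\le W_{k-1}^++\xi$ on $\{\tau_c\ge k\}$.

The variable $\xi$ is independent of $\{\tau_c\ge k\}$, and Ville's inequality gives $\E_k\xi\le1$. Applied backward from time $k-1$, it also gives $\E_\infty W_{k-1}^+\le1$. In the likelihood ratios, $W_{k-1}^+$ is increasing and $\{\tau_c\ge k\}$ is decreasing. By Harris's inequality, $\E_\infty[W_{k-1}^+\mid\tau_c\ge k]\le1$. Lemma~\ref{lem:pass}(b) now gives $m_k(A)\le J_k(\tau_c)+3\ell$.

For the last claim, let $H=\max_jh_j(d_\beta)$. Then $\beta\le\Gamma(d_\beta)\le\ell e^H$. Given $k$, choose $j\in\{k+1,\dots,k+T\}$ with $h_j(d_\beta)=H$, and let $\tau=j-1+\sigma_j(H)$. Then $J_k(\tau)\le T+d_\beta$ and $(\log\beta+1-S_{k,\tau})^+\le1+\log\ell+\xi$. By Lemma~\ref{lem:pass}(b),
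\[
m_k(\log\beta+1)\le T+d_\beta+3\ell+\tfrac\ell2\log\ell .
\]
Theorem~\ref{thm:LB} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
We use the change of measure and the blocking argument of \cite{Lai98}, with a level that depends on the phase. Let $c=v/(2\epsilon^2)$ and $K=K_k(n)$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Prob_k\bigl(|S_{k,k+n-1}-K|>\epsilon K+c\bigr)\le\frac{vK}{(\epsilon K+c)^2}\le\frac v{4\epsilon c}=\frac\epsilon2 .
\end{equation}

\emph{Lower bound.} Let $\E_\infty\tau\ge\beta$ and $\JP(\tau)<\infty$. Put $n=\lfloor\JP(\tau)/(1-\epsilon)\rfloor\ge1$ and $Q_k=\Prob_\infty(\tau\ge k)$. Markov's inequality gives $\Prob_k(k\le\tau<k+n)\ge\epsilon Q_k$. The event in \eqref{eq:cheb} is independent of $\{\tau\ge k\}$. Removing it and changing measure, we obtain
\[
\Prob_\infty(k\le\tau<k+n)\ge\tfrac\epsilon2\,Q_k\,e^{-c-(1+\epsilon)K_k(n)} .
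\]
The left sides sum over $k$ to at most $n$. For $1\le k\le T$,
\[
\sum_{j\ge0}Q_{k+jT}\ge\frac1T\sum_{t\ge T}Q_t\ge\frac{\beta-T}T\ge\frac\beta{2T}.
\]
Hence $n\ge(\beta/C)F_{1+\epsilon}(n)$, so $n\ge n(1+\epsilon,\beta/C)$.

\emph{Upper bound.} Let $n=n(1-\epsilon,C\beta)$. If $n>\beta$, the constant rule $\tau=n$ suffices. Otherwise, cut time into consecutive blocks of length $s=\lceil\epsilon n\rceil$. In each block select one $k$ that maximizes $K_k(n)$, and set $b_k=(1-\epsilon)K_k(n)-c$. Set $b_k=\infty$ at all other times. Bounding each selected term by the average over its block gives
\[
\sum_{k\le2\beta}e^{-b_k}\le\frac{e^c}s(2\beta+s+T)F_{1-\epsilon}(n)\le\frac{4e^c}{\epsilon C}=\frac12 .
\]
By Lemma~\ref{lem:rec}, $\E_\infty\tau(b)\ge\beta$.

Every window of length $n+2s-2\le(1+2\epsilon)n$ contains $\{k,\dots,k+n-1\}$ for some selected $k$. If the window lies after the change, then $S_{k,k+n-1}\ge b_k$ with probability at least $1-\epsilon/2$, by \eqref{eq:cheb}. Disjoint windows are independent of each other and of the past. So
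\[
\JL(\tau(b))\le\frac{(1+2\epsilon)n}{1-\epsilon/2}\le(1+4\epsilon)n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KL}]
The increments of $-\log F_1$ lie in $[\delta,\Delta]$, so $n_\beta\asymp\log\beta$. For $\alpha=1\pm\epsilon$ and $y=C^{\mp1}\beta$, we likewise have $n(\alpha,y)=O(\log\beta)$. Since $|\log F_\alpha(n)-\log F_1(n)|\le\epsilon\Delta n$, it follows that $|n(\alpha,y)-n_\beta|=O(\epsilon\log\beta)+o(\log\beta)$. Apply Theorem~\ref{thm:KL}, and let $\beta\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\delta=\min D$ and $\Delta=\max D$. We have $\E_{g_i}(1-e^{-Z_i/2})^2\le2(1-\rho_i)$. If $\rho_i\to1$ along a sequence of models, then $Z_i\to0$ in probability, and the moment bound forces $D_i\to0$. This is impossible, so we can take $\ell=O(1)$. Write $\eta(y)=\min\{T,1+y/T\}$.

\emph{Step 1: the overshoot.} Fix $k$ and $x\ge0$. Write $\sigma=\sigma_k(x)$, $m=m_k(x)$ and $S_n=S_{k,k+n-1}$. Apply Lemma~\ref{lem:pass}(a) from the first visit of $S_n$ to an interval of length one. This shows that the expected number of visits is at most $2.5\ell$. Splitting according to the integer part of $x-S_{\sigma-1}$ gives
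\begin{equation}\label{eq:over}
0\le\E_k[S_\sigma-x]\le2.5\ell\sum_{j\ge0}\sup_i\E_{g_i}(Z_i-j)^+\le2.5\ell\Bigl(M^{1/3}+\sum_{j\ge1}\frac M{j^2}\Bigr)=O(1).
\end{equation}

\emph{Step 2: the thresholds.} Extend $K=K_k$ to $[0,\infty)$ by linear interpolation. Its slope lies in $[\delta,\Delta]$. The martingale $S_n-K(n)$ has independent increments of bounded variance. Wald's identities and \eqref{eq:over} give
\begin{equation}\label{eq:wald}
\E_kK(\sigma)=x+O(1),\qquad \E_k(S_\sigma-K(\sigma))^2=O(m).
\end{equation}
Also $\E_k(S_\sigma-x)^2\le\E_k\sum_{n\le\sigma}Z_{k+n-1}^2=O(m)$. Therefore
\[
\Var\sigma\le\E_k(\sigma-K^{-1}(x))^2\le\delta^{-2}\,\E_k(K(\sigma)-x)^2=O(m).
\]
The slopes of $K$ at $y$ and $z$ differ by $O((1+|y-z|)/T)$. Expanding $K$ at $m$ thus gives $\E_kK(\sigma)-K(m)=O(m/T)$. This difference is also $O(T)$, because $|K(y)-Iy|\le\Delta T$ with $I=T^{-1}\sum_{i\le T}D_i$. Hence $K(m)=x+O(\eta(m))$.

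For $x=h_k(d)$ we have $m\le d$. For $x=h_k(d)+1$ we have $d<m\le d+2.5\ell$, by Lemma~\ref{lem:pass}(c). Together these give
\begin{equation}\label{eq:hK}
h_k(d)=K_k(d)+O(\eta(d)).
\end{equation}

\emph{Step 3: part (a).} Since $|K_{k+1}(d)-K_k(d)|\le\Delta$ and $\ell=O(1)$, \eqref{eq:hK} implies, for $j\ell\ge T$,
\[
\sum_{i\le j}e^{-h_{k_i}(d)}=e^{O(\eta(d))}\sum_{k\le j\ell}e^{-K_k(d)}=e^{O(\eta(d))}\,jF_1(d).
\]
Let $C_1$ be a large constant. If $\beta F_1(d)\le e^{-C_1\eta(d)}$, this sum is at most $1/2$ for $j=\lceil2\beta/\ell\rceil$. Then $\Gamma(d)\ge j\ell/2\ge\beta$. If $\beta F_1(d)\ge e^{C_1\eta(d)}$, the inequality $1-y\le e^{-y}$ gives
\[
\Gamma(d)\le1+T+e^{O(\eta(d))}/F_1(d)\le1+3\beta/4<\beta .
\]
The increments of $-\log F_1$ lie in $[\delta,\Delta]$, and $\eta(d)\le1+\sqrt d$. It follows that $d_\beta=n_\beta+O(\eta(\log\beta))$. Theorems~\ref{thm:LB} and~\ref{thm:UB} now give (a).

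\emph{Step 4: part (b).} Here $\eta(\log\beta)=O(1)$. For $n\asymp\log\beta$, expand $D$ at the midpoint $t_k=(k+(n-1)/2)/T$. The linear terms cancel, so
\begin{equation}\label{eq:mid}
K_k(n)=nD(t_k)+O(n^3/T^2)=nD(t_k)+O(1).
\end{equation}
The difference $D(t)-D_*$ is comparable to the squared distance from $t$ to the nearest minimizer, and $T\ge\sqrt n$. Thus $F_1(n)\asymp n^{-1/2}e^{-nD_*}$. Solving for $n_\beta$ and using (a) gives the formula for $J^*$.

By \eqref{eq:wald}, $m_k(x)\le x/D_*+O(1)$. Proposition~\ref{prop:cusum} with $A=\log\beta$ then gives $J^c\le\log\beta/D_*+O(1)$.

For the converse, let $A\ge0$ and $\sigma=\sigma_k(A+1)$. On $\{\tau_c\ge k\}$, either $S_{k,\tau_c}<A+1$ or $\tau_c=k+\sigma-1$. In both cases $S_{k,\tau_c}\le S_{k,k+\sigma-1}$. By \eqref{eq:over}, condition \eqref{eq:short} holds for $\tau_c$ with $x_i=A+C_2$, where $C_2\ge3$ is a constant. Lemma~\ref{lem:key}, with $d_0=\ell(2.5+A/2)$ and $a=e^{-A-C_2}$, gives $\E_\infty\tau_c\le\ell e^{A+C_2}$. Since $\tau_c$ increases with $A$, every admissible threshold satisfies $A\ge\log\beta-O(1)$.

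Now take $n=\lfloor(\log\beta-C_3)/D_*\rfloor$ with $C_3$ large, and choose $k$ with $t_k$ within $1/T$ of a minimizer. By \eqref{eq:hK} and \eqref{eq:mid}, $h_k(n)=nD_*+O(1)<A$, so $m_k(A)>n$. Proposition~\ref{prop:cusum} gives $\JP(\tau_c)\ge n-3\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $D_i=\mu_i^2/2$, $\Var_{g_i}(Z_i)=2D_i$ and $\rho_i=e^{-D_i/4}$.

\emph{The optimal delay.} In (a), let $n\asymp\log\beta$. Of the $T$ windows of length $n$, order $\log^2\beta$ meet the weak phases, and order $\log^2\beta$ lie inside them. Hence $F_1(n)=\beta^{o(1)}(e^{-n\Delta}+\beta^{-\kappa}e^{-n\delta})$, and Corollary~\ref{cor:KL} gives $J^*$.

In (b), summing $D_i=(1-\cos(4\pi i/T))/4$ gives
\[
K_k(n)=\frac{n-G}4+\frac G2\sin^2(2\pi t_k),\qquad G=\frac{\sin(2\pi n/T)}{\sin(2\pi/T)},
\]
with $t_k=(k+(n-1)/2)/T$. For $1\ll n\ll T$ we have $G\sim n$ and $(n-G)/4\sim\pi^2n^3/(6T^2)$. In particular, we can take $\ell=O(T^{2/3})=o(\lambda)$. For $n\sim x\lambda$ with $x>0$ fixed, $\min_kK_k(n)\sim x^3\log\beta$. The average over $k$ of $\exp(-\frac{\alpha G}2\sin^2(2\pi t_k))$ has order $n^{-1/2}$. Since $n^{3/2}=\beta^{\kappa+o(1)}$,
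\[
\beta F_\alpha(n)/n=\beta^{1-\kappa-\alpha x^3+o(1)} .
\]
Thus $n(\alpha,C^{\pm1}\beta)\sim((1-\kappa)/\alpha)^{1/3}\lambda$. Theorem~\ref{thm:KL} with $\epsilon\to0$ gives $J^*$.

\emph{The Periodic-CUSUM.} Fix $\epsilon\in(0,1/2)$ and let $A_0=(1-\epsilon)\log\beta$. In both models, each period contains order $T/A_0$ disjoint windows whose information $K$ lies in $[A_0,A_0+\max_iD_i]$. Under $\Prob_\infty$, the log-likelihood ratio of such a window is $\mathcal N(-K,2K)$. It exceeds $A_0$ with probability $e^{-(1+o(1))A_0}$. These windows are independent, so the threshold $A_0$ gives
\[
\E_\infty\tau_c\le T+e^{(1+o(1))A_0}<\beta .
\]
Every admissible threshold therefore exceeds $A_0$. By Proposition~\ref{prop:cusum}, $J^c\ge\max_km_k(A_0)-3\ell$.

If $K_k(n)\le(1-2\epsilon)\log\beta$, Kolmogorov's maximal inequality gives $\Prob_k(\sigma_k(A_0)\le n)\le2/(\epsilon^2\log\beta)$. Then $m_k(A_0)\ge(1-o(1))n$. We can find such $k$ and $n$ with $n\sim(1-2\epsilon)\log\beta/\delta$ in (a), and with $n\sim(1-2\epsilon)^{1/3}\lambda$ in (b). In both cases $\ell=o(n)$. Letting $\epsilon\to0$ completes the proof.
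\end{proof}

\end{document}
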